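# The price of regularity

Claude

*Autonomous unpublished manuscript*

### Functorial derivatives, and how precise they can be for Datalog

**Abstract.** A derivative turns a change to the input of a function into a change to its output. It is *regular*, or functorial, if it respects the composition of changes. Alvarez-Picallo, Eyers-Taylor, Peyton Jones and Ong constructed derivatives for Datalog, representing a change by its insertions and deletions. Their derivatives are not regular in general. We determine what regularity costs under that representation.

Over a finite domain, regular derivatives correspond exactly to partitions of the space of databases into subcubes, one partition per output fact. We use this to bound the number of facts emitted for transitive closure on $n$ vertices, over a worst-case sequence that only inserts new edges or only deletes existing ones. A precise derivative emits $\Theta(n^2)$ facts. A regular derivative that is invariant under renaming of vertices emits $\Theta(n^4)$. Every regular derivative emits $\Omega(n^3\log n)$, and we use inscribed ellipsoids with random margins to show that some regular derivative emits $O(n^3\log^3 n)$. These are bounds on output size, not on running time.

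Over the reals, the triangle query has a regular derivative that answers finite changes to finite databases with finite changes if and only if the continuum hypothesis holds.

## 1 Introduction

Take the Datalog program for transitive closure,

$$tc(x,y)\leftarrow e(x,y)\qquad\qquad tc(x,y)\leftarrow e(x,z)\wedge tc(z,y)$$

and start from $e=\{(1,2)\}$. Two independent updates arrive: $\alpha$ inserts $(2,3)$ and $\beta$ deletes $(1,2)$. An incremental evaluator that emits exactly the facts that change will treat $tc(1,3)$ as follows.

| Schedule | Changes emitted for $tc(1,3)$ | Their composite |
|---|---|---|
| $\alpha$, then $\beta$ | insert, then delete | delete |
| $\beta$, then $\alpha$ | nothing, then nothing | nothing |
| both at once | nothing | nothing |

The composites have the same effect on the current value of $tc$, but they are different changes. What the evaluator emits depends on how its input was ordered and batched.

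An evaluator without this dependence is a *regular* derivative. Regularity makes a derivative into a functor, and it is built into the categorical theory of change actions of Alvarez-Picallo and Ong [2019].

Change actions were introduced by Alvarez-Picallo et al. [2018], who used them to differentiate Datalog formulae and least fixpoints. They show that a query has a whole range of derivatives, within which one can trade precision against ease of evaluation. They also remark, in a footnote to their definition of a derivative, that all the derivatives they study satisfy the regularity equations. Read as equations between changes, this is not so: the table above describes their precise derivative. None of their theorems depends on the remark.

Can their derivatives be improved so that it holds? A regular derivative always exists, since we can resend the entire output after every nonzero change. The question is how much precision can be kept.

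### 1.1 Contributions

Throughout, we use the Boolean change action of Alvarez-Picallo et al. on both inputs and outputs.

We first classify the regular derivatives over a finite domain (Section 3). It follows that regularity is incompatible with precision unless every output is a parity. It is also incompatible with the continuity needed by their theorem on derivatives of fixpoints, unless every output is constant or copies an input.

Our main result determines the cost for transitive closure, up to a factor $O(\log^2 n)$. The table gives the least achievable number of emitted facts on a worst-case sequence that only inserts new edges or only deletes existing ones.

| Derivatives allowed | Facts emitted |
|---|---|
| all | $\Theta(n^2)$ |
| regular | $\Omega(n^3\log n)$ and $O(n^3\log^3 n)$ |
| regular and invariant under renaming | $\Theta(n^4)$ |

The last row covers every regular derivative defined by formulae without constants or an order. Up to a constant factor, these are no better than resending everything. Both lower bounds for regular derivatives hold on sequences that never change the closure (Section 4).

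The upper bound comes from a general theorem about programs with at most one input premise per rule (Section 5). It is an existence result, and we make no claim about the time needed to evaluate that derivative.

Lastly, we show that over an infinite domain, keeping changes finite can depend on the cardinality of the domain (Section 6).

The numbered results are proved in Appendix A.

## 2 Change actions and regular derivatives

### 2.1 Changes to sets of facts

Let $X$ be a set of possible facts. A *database* is an element of $\mathcal P(X)$.

**Definition 1** (Alvarez-Picallo et al. [2018]). A *change* is a pair $(p,q)$ of disjoint subsets of $X$. Changes act and compose by

$$a\oplus(p,q)=(a\cup p)\setminus q,\qquad (p,q)\cdot(r,s)=\big((p\setminus s)\cup r,\ (q\setminus r)\cup s\big),$$

with identity $\mathbf 0=(\emptyset,\emptyset)$. They are ordered by $(p,q)\le(r,s)$ iff $p\subseteq r$ and $q\supseteq s$.

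The *support* of $(p,q)$ is $p\cup q$. A change overwrites the facts in its support, and later writes override earlier ones. In particular, the support of a composite is the union of the supports.

A *flip* at $a$ inserts one absent fact or deletes one present fact.

### 2.2 Derivatives

**Definition 2.** A *derivative* of $f:\mathcal P(X)\to\mathcal P(Y)$ is a map $f'$ such that $f(a\oplus\delta)=f(a)\oplus f'(a,\delta)$. It is *regular* if

$$f'(a,\mathbf 0)=\mathbf 0,\qquad f'(a,\delta\cdot\varepsilon)=f'(a,\delta)\cdot f'(a\oplus\delta,\varepsilon).$$

Write $\mathrm{Rep}(a,\delta)$ for the support of $f'(a,\delta)$. We say that $f'$ *reports* these facts.

A reported fact must be given its new truth value. Choosing a derivative therefore amounts to choosing sets $\mathrm{Rep}(a,\delta)$ that contain every fact whose value changes. The derivative is *precise* if they contain nothing else. It *re-derives* a fact if it reports it although the fact is true both before and after.

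In these terms, regularity says exactly that

$$\mathrm{Rep}(a,\mathbf 0)=\emptyset,\qquad \mathrm{Rep}(a,\delta\cdot\varepsilon)=\mathrm{Rep}(a,\delta)\cup\mathrm{Rep}(a\oplus\delta,\varepsilon).\tag{1}$$

### 2.3 Measuring a derivative

**Definition 3.** A sequence of changes, applied from some initial database, is *monotone* if all its members insert only absent facts, or all delete only present facts. The *cost* of a derivative on the sequence is the sum of the sizes of the reported sets.

Let $tc_n$ be the function from edge relations on $n$ vertices to their transitive closures. On a monotone sequence each output fact changes at most once, so the precise derivative has worst-case cost $n^2$. There are at most $n^2$ nonzero changes, so every regular derivative has cost at most $n^4$.

## 3 Regular derivatives and subcubes

Until Section 6, the sets $X$ and $Y$ are finite.

### 3.1 The classification

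**Definition 4.** A *subcube* is a set of databases of the form $\{a: a\cap F=p\}$, where $p\subseteq F\subseteq X$. The facts in $F$ are *fixed* and the others are *free*. A *partition for* $y\in Y$ is a partition of $\mathcal P(X)$ into subcubes, called *cells*, on each of which the truth of $y\in f(a)$ is constant.

Given a partition for $y$, let $\mathrm{Fix}_y(a)$ be the set of facts fixed in the cell of $a$.

**Theorem 5 (Classification).** *The regular derivatives of $f$ are in bijection with the families consisting of one partition for each $y\in Y$. The derivative corresponding to a family reports $y$ at $(a,\delta)$ iff the support of $\delta$ meets $\mathrm{Fix}_y(a)$.*

So a flip reports $y$ exactly when it moves the database to another cell of the partition for $y$. In particular, a flip and its reverse report the same facts.

#### 3.1.1 Examples

The partition into singletons gives the derivative that resends everything.

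A deterministic procedure that decides $y$ by inspecting input facts also gives a partition, in which the fixed facts are those it inspected. For example, left-to-right evaluation of $T\wedge U$ has the cells $\neg T$, $T\wedge\neg U$ and $T\wedge U$. The resulting derivative reports the conjunction whenever $T$ is written, even if $U$ is false.

The formula derivative of Alvarez-Picallo et al. [2018, Figure 2] does better on this input. When both conjuncts are false, it reports nothing on the insertion of either one alone. If it were regular, both would be free in the same cell, and conjunction would be constant. So it is not regular.

### 3.2 Precision and continuity

**Corollary 6.** *Let $f:\mathcal P(X)\to\mathcal P(Y)$.*

1. *There is a regular derivative of $f$ that is precise on all flips iff each output is the parity of a set of input facts, possibly negated.*
2. *If $f$ has a regular derivative that is monotone in its change argument, then each output is constant or equal to one input fact.*

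The theorem of Alvarez-Picallo et al. on derivatives of least fixpoint operators requires a derivative of evaluation that is continuous in the change to the argument. Setting the function change to zero then gives a derivative of the iterated function that is monotone in its change. By the second part, that derivative cannot be regular once some output depends on two facts.

## 4 Lower bounds for Datalog

### 4.1 Derivatives defined by formulae

When facts are tuples over a domain, permutations of the domain act on databases and on changes.

**Definition 7.** A derivative is *generic* if $f'(\pi a,\pi\delta)=\pi f'(a,\delta)$ for every permutation $\pi$ of the domain.

A derivative defined by formulae, with or without fixpoints, is generic if the formulae use no constants and no built-in relations other than equality. The next theorem applies to any query with a binary input relation $e$.

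**Theorem 8 (Loading a table).** *Let $f'$ be generic and regular. Let $A,B$ be disjoint sets of domain elements, none occurring in the output fact $y$. Let $a$ be a database with no $e$-facts in $A\times B$ that is preserved by all permutations of $A$ and of $B$. Suppose that adding some set of $e$-facts from $A\times B$ to $a$ changes the truth of $y$.*

*If the facts of $A\times B$ are inserted into $a$ one at a time, row by row, then $f'$ reports $y$ at every insertion.*

**Corollary 9.** *Let $n\ge 8$ and $k=\lfloor n/4\rfloor$. There is a sequence of $k(k-1)$ insertions of new edges, none of which changes the transitive closure, such that every generic regular derivative of $tc_n$ re-derives at least $k^2$ facts at each insertion.*

### 4.2 Arbitrary regular derivatives

A derivative that is not generic can break ties between edges. It must still commit, in each cell where $tc(s,t)$ holds, to a path from $s$ to $t$. We exploit this by revealing a surviving path slowly.

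**Theorem 10 (Lower bound).** *Let $2\le d\le n/12$ be an integer. For every regular derivative of $tc_n$ there is a sequence of at most $nd$ single-edge deletions, none of which changes the closure, on which it re-derives $\Omega(n^3\log d)$ facts. The same holds for the reversed sequence of insertions.*

With $d=2$, the average change in a sequence of linear length re-derives a constant fraction of the closure. With $d=\lfloor n/12\rfloor$, the cost is $\Omega(n^3\log n)$.

## 5 A nearly optimal regular derivative

To approach Theorem 10 we need a partition for $tc(s,t)$ whose cell changes only about $n$ times during $n^2$ insertions.

Breadth-first search does not give one. Take a path $s=p_0,\dots,p_k=t$ and $k$ further vertices. For $i=k-2,\dots,0$, insert an edge from $p_i$ to each further vertex. When an edge is inserted, it is one that the search inspects, so there are $k(k-1)$ reports for this pair.

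However, a partition need not come from a search. We will group together the databases for which an optimisation problem has the same solution.

### 5.1 Ground programs

**Definition 11.** A *single-input program* over $X$ consists of a finite set $V$ of derived facts, a goal $g\in V$, and a set of rules. Each rule has a head in $V$, a set of premises in $V$ not containing the head, and at most one premise in $X$.

The program has *proof size* at most $\tau\ge1$ if, on every database from which the goal is derivable, the goal has a proof tree with at most $\tau$ rule applications.

**Theorem 12 (Upper bound).** *Let $f:\mathcal P(X)\to\mathcal P(Y)$, with $m=|X|\ge2$ and $Y\ne\emptyset$. Suppose that each output is computed by a single-input program with at most $N$ derived facts and proof size at most $\tau$. Put $\Lambda=3+\lceil\log_2(m|Y|)\rceil$.*

*Then $f$ has a regular derivative whose cost on every monotone sequence is*

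$$O\big(|Y|\,N\,\Lambda^2\log(N\tau\Lambda)+m\log m\big).$$

For $tc(s,t)$, take the ground rules whose heads have second argument $t$, omitting those whose head is also a premise. Then $N=\tau=n$ and $m=|Y|=n^2$, which gives the following.

**Corollary 13.** *The function $tc_n$ has a regular derivative of cost $O(n^3\log^3n)$ on every monotone sequence.*

The restriction to one input premise is needed. Let each of $k$ outputs be defined by the rules $g\leftarrow R(i)\wedge S(i)$ for $i\le k$, so that $N=\tau=1$. For each $i$ in turn, insert one of $R(i)$ and $S(i)$ at random. The outputs stay false, so each current cell fixes at least one of the two candidates. The expected cost is at least $k^2/2$.

### 5.2 Cells from ellipsoids

Fix one program, padded so that $|V|=N$, and put

$$K=4\tau,\qquad \Gamma=N\ln(4N\Lambda^2K^2).$$

We associate linear inequalities on $z\in\mathbb R^V$ with the program:

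- the box inequalities $0\le z_v\le K$, for each $v\in V$;
- the inequality $z_v\le 1+\sum_{u\in P}z_u$, for each rule with head $v$ and set of derived premises $P$.

An *ellipsoid* is a pair $\omega=(z,Q)$ with $Q$ positive definite. Write $\|c\|_Q=\sqrt{c^{\mathsf T}Qc}$. The *slack* of $\omega$ in an inequality $\langle c,z\rangle\le\beta$ is $\beta-\langle c,z\rangle$, and its *margin* is the slack divided by $\|c\|_Q$.

For $x\in X$, let $\theta_x(\omega)$ be the least margin among the rules with input premise $x$, or $\infty$ if there are none. We give each $x$ a required margin $\lambda_x\ge1$, to be chosen later.

**Definition 14.** An ellipsoid $\omega=(z,Q)$ is *admissible* for a database $a$ if

- it has margin at least $1$ in the box inequalities and in the rules without an input premise;
- $\theta_x(\omega)\ge\lambda_x$ for every $x\in a$.

Its *score* is $\Phi(\omega)=\ln\det Q+2\Gamma z_g/K$.

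The first term of the score rewards volume, which makes the optimum stable. The second makes the optimum reveal whether the goal is derivable.

**Proposition 15 (Stability).** *Every database $a$ has a unique admissible ellipsoid $\omega(a)=(z,Q)$ of greatest score.*

*Suppose that all $\lambda_x\le\Lambda$, and that $(\tilde z,\tilde Q)$ is admissible for $a$ with score $\Phi(\omega(a))-\eta$, where $\eta\le1/8$. Then for every vector $c$,*

$$\|c\|_{\tilde Q}\ge(1-2\sqrt\eta)\,\|c\|_Q,\qquad |\langle c,\tilde z-z\rangle|\le3\Lambda\sqrt\eta\,\|c\|_Q .$$

**Proposition 16 (Reading off the goal).** *Suppose that all $\lambda_x\le\Lambda$. Then the goal is derivable from $a$ iff $\omega(a)$ has $z_g\le\tau$. The scores $\Phi(\omega(a))$ do not increase as $a$ grows, and they lie in an interval of length $3\Gamma$.*

Call the required margins *untied* if $\theta_x(\omega(a))\ne\lambda_x$ whenever $x\notin a$.

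**Proposition 17 (Cells).** *If the required margins are untied, then the nonempty fibres of $a\mapsto\omega(a)$ are subcubes. For $x\notin a$, the databases $a$ and $a\cup\{x\}$ lie in different fibres iff $\lambda_x>\theta_x(\omega(a))$.*

Together, these give a partition for the goal.

### 5.3 Random margins

An insertion that changes the cell might move the optimum only slightly, and such insertions could be numerous. An insertion that exceeds its threshold by a full unit has to use up part of the score.

**Proposition 18 (Progress).** *Suppose that all required margins are at most $\Lambda$. If $x\notin a$ and $\lambda_x>\theta_x(\omega(a))+1$, then*

$$\Phi(\omega(a))-\Phi(\omega(a\cup\{x\}))\ge\frac1{25\Lambda^2}.$$

We therefore draw the $\lambda_x$ from a geometric distribution, so that a value exceeding a threshold is likely to exceed it by a full unit. With independent margins for each output, the total cost is concentrated enough for one choice to work on all monotone sequences. The resulting derivative is deterministic.

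## 6 Infinite domains

Datalog values are often drawn from an infinite domain $U$, although each database is finite. Call a derivative *finitary* if it reports finitely many facts whenever the database and the support of the change are finite. The precise derivative of the triangle query

$$tri(u_1,u_2,u_3)\leftarrow R_1(u_2,u_3)\wedge R_2(u_1,u_3)\wedge R_3(u_1,u_2)$$

is finitary over every domain.

A regular derivative has to assign every potential triangle to one of its sides, even when the database is empty. This leads to a classical question of set theory.

**Theorem 19.** *The triangle query over $U$ has a finitary regular derivative iff $|U|\le\aleph_1$. In particular, it has one over $\mathbb R$ iff the continuum hypothesis holds.*

The set theory is entirely due to Sierpiński [1951] and Kuratowski [1951]. We use their theorem in the following form: $|U|\le\aleph_1$ iff $U^3$ can be partitioned into sets $E_1,E_2,E_3$ such that every line parallel to the $i$-th axis meets $E_i$ in a finite set.

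## 7 Related work

### 7.1 Change actions and incremental computation

#### 7.1.1 Regularity

The closest work is that of Alvarez-Picallo and Ong [2019]; see also Alvarez-Picallo [2020]. They show that unique derivatives are regular and that the chain rule preserves regularity. They also give a differentiable function with no regular derivative, and ask when one exists. For Boolean change actions existence is immediate. Our results describe all the regular derivatives and bound their size, and we know of no earlier bounds of this kind.

Equations of the same shape govern the edit lenses of Hofmann et al. [2012].

#### 7.1.2 Other representations of changes

Cai et al. [2014] let the set of changes depend on the current value. DBSP [Budiu et al. 2023] takes values and changes in an abelian group, where derivatives are unique and hence regular. Our lower bounds do not apply to either setting.

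A group of changes is available for sets too, by letting a change toggle facts. But toggling is not monotone, so this action falls outside the fixpoint theory of Alvarez-Picallo et al. The only monotone operations on a single fact are to keep it, insert it and delete it, which are the operations of Definition 1.

### 7.2 Maintaining transitive closure

Dong et al. [1995] prove that transitive closure cannot be maintained under deletions in relational calculus without auxiliary data. Henzinger et al. [2015] give conditional lower bounds on update time. Our bounds are unconditional, allow any amount of computation, and concern the output of regular derivatives alone.

Dahlmeier and Hershkowitz [2025] bound the number of arcs that must change in a maximum arborescence forest under insertions. Their lower bound forces the maintained solution to change, whereas in ours the closure is constant.

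### 7.3 Subcube partitions

Subcube partitions are a standard model in query complexity [Friedgut et al. 2002], where they are known to be more powerful than decision trees [Göös et al. 2015]. The usual measure is the number of facts a cell fixes. We count the cells met by a chain.

Theorem 8 is in the spirit of the results that derive evasiveness from symmetry [Rivest and Vuillemin 1976]. Measuring how the execution of a randomised procedure changes with its input is the idea behind trace stability [Acar et al. 2004].

### 7.4 Convex optimisation

Section 5 combines three known ideas.

- Progress is measured by the volume of an inscribed ellipsoid, as in the method of Tarasov et al. [1988]. Our proof of Proposition 15 adapts the product-of-slacks argument used in its analysis; see Khachiyan [1990].
- Nondegenerate optimisation problems induce subcube partitions [Brise and Gärtner 2011].
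- Memoryless perturbations stabilise an optimum [Kalai and Vempala 2005].

Our contribution is to perturb the required margin of each input fact. This keeps the optimum a function of the current database, while bounding how often it changes.

## 8 Future work

### 8.1 The remaining logarithms

The gap between Theorem 10 and Corollary 13 is the factor $\Lambda^2$ in Proposition 18. We do not know whether it can be removed, or whether a comparable bound can be reached with decision trees.

### 8.2 Non-linear recursion

If rules have two derived premises, the proof size can be exponential in $N$. Theorem 12 then gives roughly $N^2$ reports per output, against roughly $N$ for linear programs. A matching lower bound would separate linear from non-linear recursion by the precision of their regular derivatives.

## 9 Conclusions

For the Boolean change action over a finite domain, choosing a regular derivative means choosing subcube partitions. For transitive closure on monotone sequences, regularity multiplies the optimal worst-case output size by $n$, up to logarithmic factors. Requiring genericity as well multiplies it by $\Theta(n^2)$, which removes the whole asymptotic saving over resending the result.

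## Appendix A: Proofs

### A.1 Regular derivatives and subcubes

**Proof of Theorem 5 (Classification).** Condition (1) can be checked one output at a time. Fix $y$, and call $(a,\delta)$ *silent* if $y$ is not reported there. Regularity says that $(a,\mathbf 0)$ is silent, and that $(a,\delta\cdot\varepsilon)$ is silent iff both $(a,\delta)$ and $(a\oplus\delta,\varepsilon)$ are.

*From partitions to derivatives.* If the support of $\delta$ misses $\mathrm{Fix}_y(a)$, then $a\oplus\delta$ lies in the cell of $a$. The truth of $y$ is then unchanged, so the rule in the theorem defines a derivative.

In that case we also have $\mathrm{Fix}_y(a\oplus\delta)=\mathrm{Fix}_y(a)$. The support of $\delta\cdot\varepsilon$ is the union of the two supports, so the derivative is regular. This direction does not use finiteness.

*From derivatives to partitions.* Let $f'$ be regular. Call $S\subseteq X$ *quiet at* $a$ if $(a,\delta)$ is silent for some $\delta$ with support exactly $S$. The empty set is quiet.

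Suppose $\delta$ witnesses that $S$ is quiet at $a$. If $\varepsilon_1,\varepsilon_2$ are supported within $S$, then $\delta=\varepsilon_1\cdot\varepsilon_2\cdot\delta$, so $(a\oplus\varepsilon_1,\varepsilon_2)$ is silent. This proves:

$(*)$ If $S$ is quiet at $a$, then every change supported within $S$ is silent at every database that agrees with $a$ outside $S$.

Let $S_1,S_2$ be quiet at $a$, and let $\rho_i$ overwrite $S_i$ with the values it has in $a$. Each $\rho_i$ leaves $a$ unchanged and is silent at $a$ by $(*)$. Hence $\rho_1\cdot\rho_2$ is silent at $a$, and $S_1\cup S_2$ is quiet.

Since $X$ is finite, there is a largest quiet set $S(a)$. A change is silent at $a$ iff its support lies within $S(a)$.

Let $C(a)$ be the subcube of databases that agree with $a$ outside $S(a)$. If $b\in C(a)$, then $(*)$ gives $S(a)\subseteq S(b)$. So $a\in C(b)$, and the same argument gives $S(b)\subseteq S(a)$. Thus $C(b)=C(a)$, and these subcubes form a partition.

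Every member of $C(a)$ is reached from $a$ silently, so the truth of $y$ is constant on $C(a)$. This partition induces the reports of $y$ made by $f'$. It is the only one that does, because $x\in\mathrm{Fix}_y(a)$ iff $y$ is reported for the change $(\{x\},\emptyset)$ at $a$. ∎

**Proof of Corollary 6.** (1) For a parity, take the cells that fix exactly the facts occurring in it.

Conversely, let $f'$ be regular and precise on flips, and let $h$ be the truth value of one output. Suppose that exactly three corners of some two-dimensional face have the same value of $h$. They are joined by two silent flips, so they lie in one cell. That cell is a subcube and so contains the fourth corner, a contradiction.

Hence $h$ sums to zero modulo $2$ on every such face. Whether flipping $x$ changes $h$ is therefore independent of the database, and $h$ is a parity or its negation.

(2) An inserting flip is $\ge\mathbf 0$. Its image is then $\ge f'(a,\mathbf 0)=\mathbf 0$, so it deletes nothing. Thus $h$ is monotone, and an inserting flip between two databases where $h$ is false is silent. Dually, a deleting flip between two databases where $h$ is true is silent.

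A flip and its reverse report the same facts, so $f'$ is precise on flips. By (1), $h$ is a monotone parity or negated parity, hence a constant or a single fact. ∎

### A.2 Lower bounds for Datalog

**Proof of Theorem 8 (Loading a table).** Consider permutations that permute $A$, permute $B$, and fix everything else. They fix $y$. By genericity and Theorem 5, if one of them preserves a database, then it preserves the set of free facts in that database's cell.

Suppose that the insertion of $x=e(u,v)$ into the current database $b$ does not report $y$. Then $x$ is free in the cell $C$ of $b$. We apply symmetry three times.

1. Permuting the elements of $B$ not yet joined to $u$ preserves $b$, because every other row is full or empty. So all missing facts of row $u$ are free. The database $b^+$ obtained by completing that row lies in $C$.
2. We have $b^+=a\cup(A'\times B)$ for some $A'\subseteq A$ containing $u$. The permutations of $A'$ and $B$ preserve $b^+$ and act transitively on $A'\times B$. Since $x$ is free, all these facts are free. Hence $a\in C$.
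3. The permutations of $A$ and $B$ preserve $a$ and act transitively on $A\times B$. So all of $A\times B$ is free in $C$.

Adding facts from $A\times B$ to $a$ therefore cannot change the truth of $y$, contrary to assumption. ∎

**Proof of Corollary 9.** Partition the vertices into $S,A,B,T$ with $|A|=|B|=|T|=k$ and $|S|\ge k$. Let

$$a=(S\times A)\cup(A\times S)\cup(B\times T)\cup(T\times S).$$

For $s\in S$ and $t\in T$, the fact $tc(s,t)$ is false in $a$ and becomes true when any edge of $A\times B$ is added. By Theorem 8, all these facts are reported at every step of the row-by-row insertion.

After the first row the graph is strongly connected. So the remaining $k(k-1)$ insertions do not change its closure. ∎

**Proof of Theorem 10 (Lower bound).** Put $r=\lfloor(n/3-1)/(d+1)\rfloor$. Since $n\ge24$ and $2\le d\le n/12$, we have $r(d+1)\ge n/6$, and so $rd\ge n/9$.

Take hubs $h_0,\dots,h_r$ and blocks $U_1,\dots,U_r$ of $d$ vertices each. These use at most $n/3$ vertices. Split the others into sets $S$ and $T$, each of size at least $\lfloor n/3\rfloor$. The initial edges are:

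- $s\to h_0$ and $h_0\to s$, for $s\in S$;
- $h_r\to t$ and $t\to h_0$, for $t\in T$;
- for each $i$, all edges from $h_{i-1}$ to $U_i$, between distinct vertices of $U_i$, and from $U_i$ to $h_i$.

Process the blocks in order. For block $i$, start with a cursor $v=h_{i-1}$ and the set $U=U_i$. While $U$ is nonempty, do the following.

1. While $v$ has more than one edge into $U$, delete one of them uniformly at random.
2. Move the cursor to the endpoint $u$ of the surviving edge, and remove $u$ from $U$.
3. If $U$ is still nonempty, delete $u\to h_i$.

There are at most $rd^2\le nd$ deletions. In the final graph, the successive cursors form a path from $h_{i-1}$ through all of $U_i$, followed by an edge to $h_i$. So the final graph is strongly connected, and so are all the earlier ones. The closure is always the full relation, and every report is a re-derivation.

Consider a deletion in step 1, made when $v$ has $\ell$ edges into $U$. Those $\ell$ edges are the only ones leaving the set

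$$S\cup\{h_0,\dots,h_{i-1}\}\cup U_1\cup\dots\cup U_{i-1}\cup(U_i\setminus U).$$

Fix $(s,t)\in S\times T$ and consider the current cell for $tc(s,t)$. Its least member consists of the fixed edges that are present, and it contains a path from $s$ to $t$. So at least one of the $\ell$ edges is fixed. Conditional on the past, the deletion reports $tc(s,t)$ with probability at least $1/\ell$.

Step 1 always begins with $|U|$ edges from $v$ into $U$. The expected cost is therefore at least

$$|S|\,|T|\;r\sum_{j=2}^{d}\sum_{\ell=2}^{j}\frac1\ell=\Omega(n^2\,rd\log d)=\Omega(n^3\log d).$$

Some outcome attains this bound. Reversing a flip does not alter the reported set, which gives the statement for insertions. ∎

### A.3 A nearly optimal regular derivative

We first describe how to interpolate between ellipsoids $\omega=(z,Q)$ and $\tilde\omega=(\tilde z,\tilde Q)$. By simultaneous diagonalisation, write

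$$Q=M^{\mathsf T}M,\qquad \tilde Q=M^{\mathsf T}\Sigma^2M,$$

with $M$ invertible and $\Sigma=\mathrm{diag}(\sigma_i)$ positive. For $0\le t\le1$, define $\omega_t=(z_t,Q_t)$ by

$$z_t=(1-t)z+t\tilde z,\qquad Q_t=M^{\mathsf T}\big((1-t)I+t\Sigma\big)^2M.$$

Slacks are affine in $t$, and the triangle inequality gives $\|c\|_{Q_t}\le(1-t)\|c\|_Q+t\|c\|_{\tilde Q}$. So if both ends are admissible for a database, every $\omega_t$ is too. Moreover,

$$\Phi(\omega_t)=(1-t)\Phi(\omega)+t\Phi(\tilde\omega)+2\sum_i\big(\ln(1-t+t\sigma_i)-t\ln\sigma_i\big),\tag{2}$$

and each summand is nonnegative because $\ln$ is concave.

**Proof of Proposition 15 (Stability).**

*Existence.* The point with all coordinates $1/2$ has slack at least $1/2$ in every inequality. A sufficiently small ball around it is admissible.

Write each requirement in the form $\text{slack}\ge\lambda\|c\|_Q$, and temporarily allow $Q$ to be positive semidefinite. The box requirements give $0\le z_v\le K$ and $Q_{vv}\le K^2$, so the admissible set is compact. The continuous function $\det Q\cdot\exp(2\Gamma z_g/K)$ attains a positive maximum on it. Thus an optimum $\omega=(z,Q)$ exists.

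Let $L\ge1$ bound all the required margins. Let $\tilde\omega$ be admissible with score $\Phi(\omega)-\eta$, where $0\le\eta\le1/8$. We will use $e^{\eta/2}\le1+\eta$.

*The shape.* Apply (2) at $t=1/2$. Optimality of $\omega$ gives

$$\sum_i\ln\Big(1+\frac{(1-\sigma_i)^2}{4\sigma_i}\Big)\le\frac\eta2.$$

Hence $(1-\sigma_i)^2\le4\sigma_i\eta$ for every $i$. It follows that $1-2\sqrt\eta\le\sigma_i\le2$, and the lower bound gives $\|c\|_{\tilde Q}\ge(1-2\sqrt\eta)\|c\|_Q$.

*The centre.* Put $w=(\tilde z-z)/2$ and $P=M^{\mathsf T}\Sigma M$. We claim that

$$\hat\omega=\big(z+w,\ P+ww^{\mathsf T}/L^2\big)$$

is admissible.

Consider a requirement with coefficient vector $c$ and required margin $\lambda\le L$. Let $s$ and $\tilde s$ be its slacks at $z$ and $\tilde z$. By Cauchy–Schwarz,

$$s\tilde s\ge\lambda^2\|Mc\|\,\|\Sigma Mc\|\ge\lambda^2\,c^{\mathsf T}Pc.$$

The slack at $z+w$ is $(s+\tilde s)/2\ge0$, and its square is

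$$s\tilde s+\langle c,w\rangle^2\ \ge\ \lambda^2\,c^{\mathsf T}\big(P+ww^{\mathsf T}/L^2\big)c.$$

This proves the claim.

Now $\ln\det P$ is the mean of $\ln\det Q$ and $\ln\det\tilde Q$. By the matrix determinant lemma,

$$\Phi(\hat\omega)=\Phi(\omega)-\eta/2+\ln\big(1+w^{\mathsf T}P^{-1}w/L^2\big).$$

Optimality gives $w^{\mathsf T}P^{-1}w\le L^2\eta$. For any $c$, Cauchy–Schwarz and $\sigma_i\le2$ then give

$$\langle c,w\rangle^2\le L^2\eta\;c^{\mathsf T}Pc\le2L^2\eta\,\|c\|_Q^2 .$$

So $|\langle c,\tilde z-z\rangle|\le3L\sqrt\eta\,\|c\|_Q$.

When $\eta=0$ we obtain $\Sigma=I$ and $w=0$. This proves uniqueness for arbitrary required margins. Taking $L=\Lambda$ gives the stated inequalities. ∎

**Proof of Proposition 16 (Reading off the goal).** Let $Q_0=I/(4N\Lambda^2)$. Every coefficient vector has Euclidean norm at most $\sqrt N$, so $\|c\|_{Q_0}\le1/(2\Lambda)$. Hence $(z,Q_0)$ is admissible whenever all the relevant slacks of $z$ are at least $1/2$.

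For any admissible ellipsoid, Hadamard's inequality and $Q_{vv}\le K^2$ give

$$\ln\det Q\le\ln\det Q_0+\Gamma.\tag{3}$$

Using the point with all coordinates $1/2$ for the lower bound, every optimal score lies in $[\ln\det Q_0,\ \ln\det Q_0+3\Gamma]$. Enlarging $a$ adds requirements, so it cannot increase the optimal score.

Suppose the goal is derivable. Induction on a proof tree shows that $z_v$ is at most the number of rule applications in the subtree proving $v$. Hence $z_g\le\tau$.

Suppose the goal is not derivable. Give derivable facts the coordinate $1/2$, and all others the coordinate $K-1/2$. Consider a rule whose input premise, if any, is present. If its head is derivable, its slack is at least $1/2$. Otherwise it has an underivable derived premise, and its slack is at least $1$.

This point is therefore admissible with shape $Q_0$. Since $K\ge4$, its score is at least $\ln\det Q_0+7\Gamma/4$. By (3), the optimum has $2\Gamma z_g/K\ge3\Gamma/4$. So $z_g\ge3K/8>\tau$. ∎

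**Proof of Proposition 17 (Cells).** Let $\omega=\omega(a)$, and put

$$F_1=\{x:\theta_x(\omega)=\lambda_x\},\qquad F_0=\{x:\theta_x(\omega)<\lambda_x\}.$$

We show that $\omega(b)=\omega$ iff $F_1\subseteq b$ and $b\cap F_0=\emptyset$.

If $\omega(b)=\omega$, then admissibility gives $b\cap F_0=\emptyset$. Since the margins are untied, $F_1\subseteq b$. In particular, both statements hold for $a$.

For the converse, we first show that $\omega$ is optimal for the database $F_1$. Suppose that some $\tilde\omega$ admissible for $F_1$ has a greater score. Every $\omega_t$ with $t>0$ is then admissible for $F_1$, and by (2) it has a greater score than $\omega$.

The requirements of the facts in $a\setminus F_1$ hold strictly at $\omega$, so they also hold at $\omega_t$ for small $t$. This contradicts the optimality of $\omega$ for $a$.

Now let $F_1\subseteq b$ and $b\cap F_0=\emptyset$. Then $\omega$ is admissible for $b$, and everything admissible for $b$ is admissible for $F_1$. So $\omega(b)=\omega$.

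The fibre is thus a subcube. A fact $x\notin a$ is fixed in it iff $x\in F_0$, which is the last assertion. ∎

**Proof of Proposition 18 (Progress).** Let $(z,Q)$ and $(\tilde z,\tilde Q)$ be the optima for $a$ and $a\cup\{x\}$, and let $\eta$ be the difference of their scores. The second optimum is admissible for $a$. If $\eta>1/8$ we are done, so assume that $\eta\le1/8$.

Take a rule attaining $\theta_x(\omega(a))$. Let $c$ be its coefficient vector, and let $s$ and $\tilde s$ be its slacks at the two optima. By Proposition 15,

$$\lambda_x(1-2\sqrt\eta)\|c\|_Q\ \le\ \tilde s\ \le\ s+3\Lambda\sqrt\eta\,\|c\|_Q\ \le\ \big(\lambda_x-1+3\Lambda\sqrt\eta\big)\|c\|_Q.$$

Hence $1\le(2\lambda_x+3\Lambda)\sqrt\eta\le5\Lambda\sqrt\eta$. ∎

**Proof of Theorem 12 (Upper bound).** Put $R=4m2^m|Y|$. For every output $y$ and input $x$, draw an independent margin $\lambda^y_x$ from $\{1+j/R:j\in\mathbb N\}$, with

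$$\Pr[\lambda\ge1+j/R]=2^{-j/R}.$$

Each value has probability at most $1/R$. The event $\lambda\ge2$ has probability $1/2$, and conditional on it, $\lambda-1$ is distributed as $\lambda$. So for every $\theta$,

$$\Pr[\lambda>\theta+1]\ge\tfrac12\Pr[\lambda>\theta].\tag{4}$$

Write $\omega^y(a)$ for the optimum of the program for $y$. It depends only on the margins $\lambda^y_x$ with $x\in a$. We bound three bad events.

*Large margins.* Some margin exceeds $\Lambda$ with probability at most $m|Y|\,2^{1-\Lambda}\le1/4$.

*Ties.* For $x\notin a$, the margin $\lambda^y_x$ is independent of $\omega^y(a)$. A union bound over $y$, $a$ and $x$ shows that a tie occurs with probability at most $|Y|\,2^m m/R=1/4$.

*Many small violations.* Fix an ordering $x_1,\dots,x_m$ of $X$. For each output $y$ in turn, reveal its margins in that order. Before $\lambda=\lambda^y_{x_i}$ is revealed, the threshold

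$$\theta=\theta_{x_i}\big(\omega^y(\{x_1,\dots,x_{i-1}\})\big)$$

is already determined. Call the step *deep* if $\lambda>\theta+1$, and *shallow* if $\theta<\lambda\le\theta+1$. By (4), conditional on the past, a step is at least as likely to be deep as shallow.

Start a running product at $1$. Multiply it by $3/2$ at each shallow step and by $1/2$ at each deep step. The conditional expectation of each factor is at most $1$. If $H_s$ and $H_d$ count the shallow and deep steps over all outputs, then

$$\mathbb E\big[(3/2)^{H_s}\,2^{-H_d}\big]\le1.$$

Apply Markov's inequality and take a union bound over the $m!$ orderings. Except with probability $1/4$, the product is at most $4\cdot m!$ for every ordering. Taking logarithms, for every ordering,

$$H_s\le2H_d+3\ln(4\cdot m!).$$

The three bad events have total probability at most $3/4$. Fix margins that avoid all of them.

By Propositions 16 and 17, the fibres of each $\omega^y$ form a partition for $y$. Theorem 5 turns these partitions into a regular derivative.

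When all facts are inserted into the empty database in a given order, the cost of this derivative is $H_s+H_d$, by Proposition 17. Propositions 16 and 18 allow at most $75\Lambda^2\Gamma$ deep steps per output. For every order, the cost is therefore at most

$$225\,|Y|\,\Lambda^2\Gamma+3\ln(4\cdot m!),$$

which has the stated form.

Finally, take any monotone sequence. By (1), splitting its changes into flips cannot reduce its cost. Reversing a sequence of flips preserves the cost, and any sequence of inserting flips extends to one from $\emptyset$ to $X$. So the same bound applies. ∎

### A.4 Infinite domains

**Proof of Theorem 19.** For $p\in U^3$, let $x_i(p)$ be the $R_i$-fact in the rule for $tri(p)$. The triples with a given value of $x_i$ form a line parallel to the $i$-th axis.

Suppose $f'$ is regular and finitary. Fix $p$, and restrict attention to the output $tri(p)$ and to databases and changes within $\{x_1(p),x_2(p),x_3(p)\}$. This gives a regular derivative of a conjunction of three facts.

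The conjunction is not constant, so by Theorem 5 the cell of the empty database fixes some $x_i(p)$. Put $p$ in $E_i$ for the least such $i$.

Inserting one $R_i$-fact into the empty database then reports every point of $E_i$ on the corresponding line. Since $f'$ is finitary, there are finitely many such points. By the Sierpiński–Kuratowski theorem, $|U|\le\aleph_1$.

Conversely, suppose $|U|\le\aleph_1$, and take $E_1,E_2,E_3$ from that theorem. For $p\in E_i$, call $x_i(p)$ the *guard* of $p$. Every fact guards only finitely many triples.

Partition the databases for $tri(p)$ into five cells. In one, the guard is absent and nothing else is fixed. In the other four, the guard is present and the other two premises are fixed. The first half of the proof of Theorem 5 gives a regular derivative.

This derivative reports $tri(p)$ at $(a,\delta)$ only if the guard of $p$ lies in $a$ or in the support of $\delta$. When both sets are finite, only finitely many triples qualify. ∎
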